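# The Sweeping Process by a Moving Convex Set of Finite Dimension: The Exact Regularity Threshold

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

### 1a. The Problem

Let $H$ be a real Hilbert space with scalar product $(\cdot\mid\cdot)$, and let $I=[0,T]$. For each $t\in I$, let $C(t)\subset H$ be a nonempty closed convex set, with indicator function $\psi(t,\cdot)$. Given $a\in C(0)$, the *sweeping process* is the problem

$$u(0)=a,\qquad -du/dt\in\partial\psi(t,u(t)). \tag{1.1}$$

Write $\delta(x,B)$ for the distance from $x$ to $B$, and $e(A,B)=\sup_{x\in A}\delta(x,B)$ for the *excess* of $A$ over $B$. Moreau's main theorem [12, Proposition 2a] assumes that $C$ has *finite retraction*: the sums $\sum e(C(t_{i-1}),C(t_i))$ over the subdivisions of $I$ have a finite supremum $\operatorname{ret}(C)$. It asserts that the step functions obtained by successive projections converge uniformly as the partition is refined. Their limit is the *weak solution* of (1.1).

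The later results known to us fall into two groups. The first keeps a condition of bounded-variation type, and either localizes it to balls (Thibault [15]) or admits prox-regular sets (Recupero [13]). The second allows infinite variation in return for a geometric condition. This is usually an interior ball or cone, which forces the solution to have bounded variation. See Monteiro Marques [11] and the work of Castaing discussed there, Colombo and Monteiro Marques [4], Krejčí, Monteiro and Recupero [9], and, most recently, Recupero and Stra [14] and Garrido, Kazi-Tani and Vilches [6]. The treatment of rough perturbations in [3] also assumes a nonempty interior. Vladimirov [16] works instead with special classes of sets, such as polyhedra with prescribed normals.

Our only geometric assumption is that *the sets $C(t)$ have dimension at most $d$*, which is automatic in $\mathbf R^d$. The sets may be unbounded, may turn in $H$, and may flatten or change dimension. For such sets we determine exactly which moduli of continuity guarantee convergence. If $\dim H\ge2$ and $\omega$ is, for instance, a concave modulus, then Moreau's construction converges for all such $C$ satisfying $e(C(s),C(t))\le\omega(t-s)$, $s\le t$, if and only if

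$$\int_0\frac{\omega(h)^2}{h^2}\,dh<\infty. \tag{1.2}$$

For $\omega(h)=h^{1/2}|\log h|^{-\beta}$ near $0$, this means $\beta>1/2$. The existence theorem itself is independent of the timing and allows jumps from either side.

Moreau's theorem needs no bound on the dimension. We improve it for sets of bounded dimension, and we claim no convergence result for other sets.

### 1b. Quadratic Retraction

Let $C$ be a family of nonempty sets indexed by a totally ordered set $J$. Pairs $(s_i,t_i)$ in $J$ are called *nonoverlapping* if they can be numbered so that $s_1<t_1\le s_2<t_2\le\cdots$. Denote by $N(C;J;\epsilon)$ the supremum of the number of nonoverlapping pairs with $e(C(s_i),C(t_i))>\epsilon$. We call

$$Y(C;J)=\int_0^\infty 2\epsilon\,N(C;J;\epsilon)\,d\epsilon$$

the *quadratic retraction* of $C$ over $J$. We omit $J$ when it is the whole index set. The same notation applies to functions, whose values are regarded as singletons.

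Both $N$ and $Y$ are superadditive over intervals which share at most an endpoint. If $e_1,\dots,e_m$ are the excesses of $m$ nonoverlapping pairs, then $\#\{i:e_i>\epsilon\}\le N(C;\epsilon)$. Integration gives, for every $\eta>0$,

$$\sum e_i^2\le Y(C),\qquad \sum e_i\le m\eta+\int_\eta^\infty N(C;\epsilon)\,d\epsilon. \tag{1.3}$$

Since $N$ is nonincreasing in $\epsilon$, we have for every $\gamma>0$, with $\epsilon_k=2^{-k}\gamma$,

$$\tfrac34\sum_{k\in\mathbf Z}\epsilon_k^2N(C;\epsilon_k)\le Y(C)\le3\sum_{k\in\mathbf Z}\epsilon_k^2N(C;\epsilon_k). \tag{1.4}$$

Our hypothesis on the moving set is the following.

**(H)** *The sets $C(t)$ are nonempty, closed, convex, of dimension at most $d$, and $Y(C;I)<\infty$.*

Suppose that the sums $\sum\Phi(e(C(t_{i-1}),C(t_i)))$ are bounded by $V$, where $\Phi$ is increasing and unbounded. Then $N(C;\epsilon)\le V/\Phi(\epsilon)$, so $Y(C)$ is finite as soon as $\int_0^1\epsilon\,\Phi(\epsilon)^{-1}d\epsilon<\infty$. Moreau's hypothesis is the case $\Phi(\epsilon)=\epsilon$. One may also take $\Phi(\epsilon)=\epsilon^2|\log\epsilon|^\beta$ near $0$, for any $\beta>1$.

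### 1c. Step Functions

Assume (H). Call an interval $J$ *$\eta$-small* if $e(C(s),C(t))\le\eta$ for all $s\le t$ in $J$. Since $N(C;\eta)$ is finite, every point has an $\eta$-small open interval immediately to its left and another immediately to its right, within $I$. By compactness, $I$ has a subdivision whose open intervals are all $\eta$-small.

For $t<T$ put $C^+(t)=\{y:\lim_{\tau\downarrow t}\delta(y,C(\tau))=0\}$. This set is closed and convex. Its dimension is at most $d$, because affine independence is stable under small perturbations. It is nonempty, and

$$\delta(y,C^+(t))=\lim_{\tau\downarrow t}\delta(y,C(\tau))\qquad(y\in H). \tag{1.5}$$

Indeed, the upper limit is clearly at most the left side. Take $\tau_n\downarrow t$ realizing the lower limit, which is finite since all forward excesses are at most $Y(C)^{1/2}$. Let $y^+$ be a weak cluster point of $\operatorname{proj}(y,C(\tau_n))$. Weak lower semicontinuity gives $\delta(y^+,C(\tau))\le\sup_{t<\sigma<\tau}e(C(\sigma),C(\tau))$, which tends to $0$ as $\tau\downarrow t$. Thus $y^+\in C^+(t)$, and $|y-y^+|$ is at most the lower limit.

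We use the net of [12]. Let $P$ be a partition of $I$ into finitely many consecutive intervals $I_0,I_1,\dots$ of any kind, singletons included, with origins $t_0,t_1,\dots$. Put $C_i=C(t_i)$ if $t_i\in I_i$, and $C_i=C^+(t_i)$ otherwise. The step function $u_P$ takes on $I_i$ the value $u_i$ defined by

$$u_0=a,\qquad u_i=\operatorname{proj}(u_{i-1},C_i).$$

Partitions are directed by refinement. For members of the form $[t_i,t_{i+1}[$ this is the *catching-up algorithm*.

Right limits do not increase the counting function. If the interval $J$ is a union of members of $P$, then

$$N\big((C_i)_{I_i\subset J};\epsilon\big)\le N(C;J;\epsilon). \tag{1.6}$$

To see this, put $\tau_i=t_i$ if $t_i\in I_i$, and $\tau_i=t_i+\beta$ otherwise. For small $\beta>0$ we have $\tau_i\in I_i$, and (1.5) gives $e(C_i,C_j)\le\liminf_{\beta\downarrow0}e(C(\tau_i),C(\tau_j))$.

### 1d. Results of Part 2

Part 2 concerns a finite chain $x_0\in C_0$, $x_i=\operatorname{proj}(x_{i-1},C_i)$ of projections onto closed convex sets of dimension at most $d$. Its result, Proposition 2d, is

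$$Y(x)\le K_d\,Y(C),$$

where $K_d$ depends on $d$ alone.

The difficulty lies in combining the scales. Comparing each dyadic grid with the next and adding the errors produces the series $\sum 2^{k/2}\omega(2^{-k})$, whereas (1.2) only makes the *squares* of its terms summable. Our argument uses the fact that a convex set of dimension $d$ has only $d$ principal widths. We first bound the length of the chain, with each step measured by the width of the current set in the direction of that step. A step of size $\epsilon$ then contributes much more than $\epsilon^2$ to this length, unless $\epsilon$ is comparable to a principal width or the set changes appreciably during the step. Consequently, at a given time, only boundedly many scales count fully.

Several ingredients come from elsewhere. The multiscale summation in Section 2a goes back to Young [17, 18], and its form is close to Łochowski's use of truncated variation [10]. Centroids, volume comparisons and the separate treatment of thin directions are used in nested convex body chasing [1]. A related use of widths in finite dimension occurs for self-contracted curves [5].

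### 1e. Results of Parts 3 and 4

The main result, Proposition 3a, states that *under (H) the net $(u_P)$ converges uniformly to a function $u$, and*

$$\sup_I|u_P-u|^2\le K_d\int_0^\eta2\epsilon\,N(C;\epsilon)\,d\epsilon$$

*whenever the members of $P$ are $\eta$-small.* For finite retraction the right side is at most $2K_d\,\eta\operatorname{ret}(C)$, which is the bound of [12, Proposition 2h] up to the constant.

Still under (H), the solution has finite quadratic retraction (Section 3b), is characterized by a variational inequality (Section 3c), and is stable under uniform perturbations of the moving set (Section 3d).

Part 4 proves that (1.2) is sufficient, and that it is necessary already for segments moving in a plane. It also shows that, when $T=1$ and $\dim H\ge2$, the worst error of the catching-up algorithm with step $h=1/n$ has the exact order $\big(\int_0^h\omega(s)^2s^{-2}ds\big)^{1/2}$.

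Throughout, $K$ denotes a constant which depends only on $d$ and may change from line to line.

## 2. FINITE CHAINS OF PROJECTIONS

### 2a. A Selection Inequality

The dimension plays no role in this section.

**PROPOSITION 2a.** *Let $C_0,\dots,C_n$ be nonempty closed convex sets with $\bar e=\max_{s\le t}e(C_s,C_t)<\infty$, and let $b\in C_0$. There are points $c_i\in C_i$, with $c_0=b$ and $|c_i-b|\le2\bar e$, such that for every sequence $g_0,\dots,g_n$ in $H$*

$$\Big|\sum_{i=1}^n(c_i-b\mid g_i-g_{i-1})\Big|\le6\,\big(Y(C)\,Y(g)\big)^{1/2}.$$

*Proof.* If $\bar e=0$, take $c_i=b$. Otherwise put $\epsilon_k=2^{-k}\bar e$. We define nested partitions $\mathcal P_k$ of $\{0,\dots,n\}$ into blocks of consecutive indices.

The partition $\mathcal P_0$ has one block. To obtain $\mathcal P_k$, scan each block of $\mathcal P_{k-1}$ from left to right. Open a new block at $t$ whenever some earlier index $s$ of the current block has $e(C_s,C_t)>\epsilon_k$. The pairs so found are nonoverlapping. Hence $n_k=\#\mathcal P_k-1$ is at most $\sum_{l=1}^kN(C;\epsilon_l)$, and by (1.4)

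$$\sum_{k\ge0}\epsilon_k^2\,n_{k+1}\le\tfrac{16}3\sum_{l\ge1}\epsilon_l^2N(C;\epsilon_l)\le8\,Y(C).$$

Let $c^0$ be the constant sequence $b$. On a block of $\mathcal P_{k+1}$ with first index $s$, give $c^{k+1}$ the constant value $\operatorname{proj}(c^k_s,C_s)$. Forward excesses within a block of $\mathcal P_k$ are at most $\epsilon_k$. So $c^{k+1}-c^k$ has norm at most $\epsilon_k$, is constant on each block of $\mathcal P_{k+1}$, and vanishes on the first block. Once $\epsilon_k$ is smaller than every positive $e(C_s,C_t)$, we have $c_i^k\in C_i$ for all $i$. Take $c=c^k$ for such a $k$.

Let $\lambda>0$. Summing block by block and applying (1.3) to $g$, we get

$$\Big|\sum_i(c_i^{k+1}-c_i^k\mid g_i-g_{i-1})\Big|\le\epsilon_k\Big(\lambda\epsilon_kn_{k+1}+\int_{\lambda\epsilon_k}^\infty N(g;\eta)\,d\eta\Big).$$

The sum of those $\epsilon_k$ for which $\lambda\epsilon_k\le\eta$ is at most $2\eta/\lambda$. Summation over $k$ therefore gives the bound $8\lambda Y(C)+Y(g)/\lambda$. It remains to optimize $\lambda$. ∎

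Now let $x_0\in C_0$ and $x_i=\operatorname{proj}(x_{i-1},C_i)$. Put

$$M(s,t)=\big(Y(C;[s,t])\,Y(x;[s,t])\big)^{1/2}.$$

By the Cauchy–Schwarz inequality, $M$ is superadditive.

**COROLLARY 2a.** *For $s\le t$ and $z\in C_s$,*

$$|x_t-z|^2\le|x_s-z|^2+12\,M(s,t). \tag{2.1}$$

*In particular $|x_t-x_s|^2\le12\,M(s,t)$.*

*Proof.* Apply the proposition to $C_s,\dots,C_t$ with $b=z$. The characterization of projections gives $(c_i-x_i\mid x_i-x_{i-1})\ge0$. Hence

$$|x_i-z|^2-|x_{i-1}-z|^2\le2(x_i-z\mid x_i-x_{i-1})\le2(c_i-z\mid x_i-x_{i-1}).$$

Sum over $s<i\le t$. ∎

### 2b. Widths

In Sections 2b and 2c we work in a Euclidean space of finite dimension greater than $d$. A *body* is a nonempty compact convex set of dimension at most $d$.

Let $\sigma_A$ be the support function of a body $A$, and let $w_A(\xi)=\sigma_A(\xi)+\sigma_A(-\xi)$. The *principal widths* of $A$ are

$$r_j(A)=\min_{\dim V=j-1}\ \max_{\xi\perp V,\ |\xi|\le1}w_A(\xi),\qquad1\le j\le d+1,$$

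where $V$ ranges over linear subspaces. Thus $\operatorname{diam}A=r_1\ge\dots\ge r_{d+1}=0$. From $\sigma_A\le\sigma_B+e(A,B)|\cdot|$ we obtain

$$w_A\le w_B+2e(A,B)|\cdot|,\qquad r_j(A)\le r_j(B)+2e(A,B). \tag{2.2}$$

We use two classical facts. First, the centroid $b$ of $A$, taken in its affine hull, satisfies [2]

$$\sigma_A(\xi)-(b\mid\xi)\ge w_A(\xi)/(d+1). \tag{2.3}$$

Second, John's theorem [7], applied to the symmetric set $A-A$, gives a positive semidefinite operator $S_A$ of rank at most $d$ such that

$$|S_A\xi|\le w_A(\xi)\le\sqrt d\,|S_A\xi|. \tag{2.4}$$

By the min-max principle, its eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ satisfy $\alpha_j\le r_j(A)\le\sqrt d\,\alpha_j$.

The first lemma says that a body which almost contains another, and has comparable principal widths, has comparable widths in every direction.

**LEMMA 1(2b).** *Let $A,B$ be bodies and $\epsilon\ge0$. If $e(A,B)\le\epsilon$ and $r_i(B)\le2r_i(A)+2\epsilon$ for all $i\le d$, then $w_B\le K(w_A+\epsilon|\cdot|)$.*

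*Proof.* By passage to the limit we may assume $\epsilon>0$. Put $G_A=S_A^2+\epsilon^2\mathrm{Id}$ and $G_B=S_B^2+\epsilon^2\mathrm{Id}$. By (2.2) and (2.4), $G_A\le9d\,G_B$.

Restrict both operators to the sum of the ranges of $S_A$ and $S_B$. This space has dimension at most $2d$, and the operators agree on its orthogonal complement. The eigenvalues $\beta_i$ of $S_B$ satisfy $\beta_i\le2\sqrt d\,\alpha_i+2\epsilon$, so

$$\frac{\det G_B}{\det G_A}=\prod_{i\le d}\frac{\beta_i^2+\epsilon^2}{\alpha_i^2+\epsilon^2}\le(9d)^d.$$

Thus the eigenvalues of $G_A^{-1/2}G_BG_A^{-1/2}$ are at least $1/(9d)$, and their product is at most $(9d)^d$. Each of them is therefore at most $(9d)^{3d}$. So $G_B\le(9d)^{3d}G_A$, and (2.4) concludes the proof. ∎

The second lemma says that points near the centroid of $A$ remain well inside $B$ in the first $j$ principal directions. Put $\vartheta=1/(8(d+1))$.

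**LEMMA 2(2b).** *There is a constant $\kappa\ge1$, depending only on $d$, with the following property. Let $A,B$ be bodies, $b$ the centroid of $A$, $c\in B$, $1\le j\le d$ and $\epsilon=r_j(A)$. Suppose that*

$$e(A,B)\le\vartheta\epsilon,\qquad|c-b|\le\vartheta\epsilon,\qquad r_i(B)\le2r_i(A)\quad(i\le j).$$

*Then, for every $\xi$,*

$$w_B(\xi)\le\kappa\big(\sigma_B(\xi)-(c\mid\xi)+r_{j+1}(B)\,|\xi|\big).$$

*Proof.* Put $r=r_{j+1}(B)$ and $\varphi(\xi)=\sigma_B(\xi)-(c\mid\xi)$. The function $\varphi$ is sublinear, and $0\le\varphi\le w_B$. By (2.3),

$$\varphi(\xi)\ge w_A(\xi)/(d+1)-2\vartheta\epsilon|\xi|. \tag{2.5}$$

For $i>j$ we have $r_i(B)\le r_j(B)\le2\epsilon$. So Lemma 1(2b) applies, and together with (2.5) it gives

$$w_B\le K(\varphi+\epsilon|\cdot|). \tag{2.6}$$

This suffices if $\epsilon\le4r$.

Suppose $r<\epsilon/4$. Choose a subspace $V$ of dimension $j$ with $w_B\le r|\cdot|$ on $V^\perp$. By (2.2), $w_A\le(\epsilon/2)|\cdot|$ on $V^\perp$. Let $v\in V$ be a unit vector. Testing the definition of $r_j(A)$ with the subspace $V\cap v^\perp$ gives $\epsilon\le w_A(v)+\epsilon/2$. Then (2.5) yields $\varphi(v)\ge\epsilon/(4(d+1))$. By (2.6), $w_B\le K\varphi$ on $V$.

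Finally, write $\xi=\xi'+\xi''$ with $\xi'\in V$ and $\xi''\in V^\perp$. Then

$$w_B(\xi)\le w_B(\xi')+r|\xi|,\qquad\varphi(\xi')\le\varphi(\xi)+\varphi(-\xi'')\le\varphi(\xi)+r|\xi|,$$

and the result follows. ∎

### 2c. Length Measured by Widths

Let $C_0,\dots,C_n$ be bodies, $x_0\in C_0$ and $x_i=\operatorname{proj}(x_{i-1},C_i)$. Put $\rho=\max_i|x_i-x_0|$. *In this section we assume that every $C_i$ lies in the closed ball of center $x_0$ and radius $2\rho$.* Put

$$\Theta=Y(C)+M(0,n).$$

Corollary 2a gives $\rho^2\le12\Theta$.

**PROPOSITION 2c.** *For every family of nonoverlapping pairs $(s,t)$,*

$$\sum w_{C_s}(x_s-x_t)\le K\Theta.$$

The hypothesis on $C$ is one-sided, so we first control the growth of the principal widths.

**LEMMA 2c.** *For each $i\le d$, the real sequence $f=(r_i(C_l))_l$ satisfies $Y(f)\le K\Theta$.*

*Proof.* By (2.2), the number of nonoverlapping falls of $f$ exceeding $\epsilon$ is at most $N(C;\epsilon/2)$.

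Suppose that $(s_l,t_l)$, $1\le l\le m$, are nonoverlapping rises exceeding $\epsilon$. Since $0\le f\le4\rho$, we have $\epsilon<4\rho$. By (2.2) and (1.3),

$$m\epsilon\le f_{t_m}-f_{s_1}+\sum_{l<m}(f_{t_l}-f_{s_{l+1}})\le4\rho+\frac{m\epsilon}2+2\int_{\epsilon/4}^\infty N(C;\eta)\,d\eta.$$

So $m\epsilon\le8\rho+4\int_{\epsilon/4}^\infty N(C;\eta)\,d\eta$. Integrating the two bounds gives $Y(f)\le20\,Y(C)+64\rho^2$. ∎

*Proof of the Proposition.* For $0\le j\le d$, let $W_j$ be the maximum, over the subdivisions $0=t_0<\dots<t_q=n$, of

$$\sum_{l=0}^{q-1}\big[w_{A_l}(\xi_l)-\kappa\,r_{j+1}(A_l)\,|\xi_l|\big]_+,\qquad A_l=C_{t_l},\quad y_l=x_{t_l},\quad\xi_l=y_l-y_{l+1}.$$

We have $W_0=0$. Since $r_{d+1}=0$, the number $W_d$ bounds the sum in the statement. It is therefore enough to prove

$$W_j\le K(W_{j-1}+\Theta)\qquad(1\le j\le d). \tag{2.7}$$

Fix $j$ and a subdivision. Split the indices $0,\dots,q-1$ into consecutive groups as follows. If a group begins at $p$, the next begins at the first $l>p$ for which one of the following holds:

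(i) $e(A_k,A_l)>\frac12\vartheta\,r_j(A_p)$ for some $k$ with $p\le k<l$;

(ii) $r_i(A_l)>2r_i(A_p)$ for some $i\le j$.

Denote that index by $p'$, and put $p'=q$ for the last group. In case (ii), $r_i(A_{p'})-r_i(A_p)>r_j(A_p)$. For the last group, $r_j(A_p)\le4\rho$. So (1.3) and Lemma 2c give

$$\sum_{\rm groups}r_j(A_p)^2\le K\Theta. \tag{2.8}$$

Consider one group, and let $b$ be the centroid of $A_p$. Proposition 2a, applied to $A_p,\dots,A_{p'-1}$, provides points $c_l\in A_l$ with $|c_l-b|\le\vartheta\,r_j(A_p)$. Lemma 2(2b) then applies to $A_p$, $A_l$ and $c_l$. It bounds the $l$-th term of our sum by $\kappa$ times the nonnegative number

$$\sigma_{A_l}(\xi_l)-(c_l\mid\xi_l)=\big[\sigma_{A_l}(\xi_l)-(y_l\mid\xi_l)\big]+(y_l-b\mid\xi_l)+(c_l-b\mid y_{l+1}-y_l).$$

We treat the three terms on the right in turn. Expanding (2.1) and taking the supremum over $z\in A_l$ shows that the first is at most $6M(t_l,t_{l+1})-\frac12|\xi_l|^2$. The second equals

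$$\tfrac12\big(|y_l-b|^2-|y_{l+1}-b|^2+|\xi_l|^2\big).$$

The sum of the third terms over the group is at most $6M(t_p,t_{p'})$, by Proposition 2a with $g_l=y_{l+1}$. Since $y_p$ and $b$ belong to $A_p$, we also have

$$\tfrac12\big(|y_p-b|^2-|y_{p'}-b|^2\big)\le(y_p-b\mid y_p-y_{p'})\le w_{A_p}(y_p-y_{p'}).$$

The group therefore contributes at most

$$\kappa\big(12M(t_p,t_{p'})+w_{A_p}(y_p-y_{p'})\big).$$

The points $t_p$, together with $n$, form a subdivision. By the definition of $W_{j-1}$,

$$\sum_{\rm groups}w_{A_p}(y_p-y_{p'})\le W_{j-1}+\kappa\sum_{\rm groups}r_j(A_p)\,|y_p-y_{p'}|.$$

The last sum is at most $K\Theta$, by the Cauchy–Schwarz inequality, (2.8) and the bound $\sum|y_p-y_{p'}|^2\le12M(0,n)$. This proves (2.7). ∎

### 2d. The Main Estimate

**PROPOSITION 2d.** *For each $d\ge1$ there is a constant $K_d$ with the following property. Let $C_0,\dots,C_n$ be nonempty closed convex subsets of $H$ of dimension at most $d$. Let $x_0\in C_0$ and $x_i=\operatorname{proj}(x_{i-1},C_i)$. Then*

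$$Y(x)\le K_d\,Y(C), \tag{2.9}$$

$$|x_n-z|^2\le|x_0-z|^2+K_d\,Y(C)\qquad(z\in C_0). \tag{2.10}$$

*Proof.* We may suppose $Y(C)<\infty$. By Corollary 2a it is enough to prove (2.9), and for this we may suppose $\rho=\max|x_i-x_0|>0$.

*Reduction to Section 2c.* The sets span a subspace of finite dimension. Enlarging it if necessary, we may assume that its dimension exceeds $d$. Let $D_i$ be the intersection of $C_i$ with the closed ball of center $x_0$ and radius $2\rho$. Then $x_i=\operatorname{proj}(x_{i-1},D_i)$.

Let $s<t$, $e=e(C_s,C_t)$, $y\in D_s$ and $\tau=e/(e+\rho)$. The point

$$y'=(1-\tau)\operatorname{proj}(y,C_t)+\tau x_t$$

satisfies $|y'-x_0|\le(1-\tau)(2\rho+e)+\tau\rho=2\rho$, so it lies in $D_t$. Also $|y'-y|\le e+3\rho\tau\le4e$. Hence $Y(D)\le16\,Y(C)$. Replacing $C$ by $D$, we may use the assumptions and notation of Section 2c.

*Quiet pairs.* For $k\in\mathbf Z$ put $\epsilon_k=2^{-k}$. Choose $N(x;\epsilon_k)$ nonoverlapping pairs $(s,t)$ with $|x_s-x_t|>\epsilon_k$. Call them the pairs of *level* $k$, and give each the *weight* $\epsilon_k^2$. By (1.4), $Y(x)$ is at most three times the total weight.

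Let $\gamma>0$ be a constant depending only on $d$, to be fixed below. Call a pair of level $k$ *quiet* if

$$e(C_s,C_t)\le\gamma\epsilon_k,\qquad|r_i(C_l)-r_i(C_s)|\le\tfrac12\gamma\epsilon_k\quad(i\le d,\ s\le l\le t).$$

The number of other pairs of level $k$ is at most

$$N(C;\gamma\epsilon_k)+\sum_{i\le d}N\big((r_i(C_l))_l;\gamma\epsilon_k/2\big).$$

By (1.4) and Lemma 2c, their total weight over all levels is at most $K\gamma^{-2}\Theta$.

*The width in the direction of a quiet pair.* Let $(s,t)$ be a quiet pair of level $k$, and put $\xi=x_s-x_t$. The point $x_t$ lies in $C_t$, and $x_s$ lies within $\gamma\epsilon_k$ of $C_t$. So Lemma 1(2b) gives, for every $\zeta$,

$$(\xi\mid\zeta)\le w_{C_t}(\zeta)+\gamma\epsilon_k|\zeta|\le K\big(w_{C_s}(\zeta)+\gamma\epsilon_k|\zeta|\big). \tag{2.11}$$

Let $j$ be the number of indices $i$ with $r_i(C_s)\ge\gamma\epsilon_k$. Let $\Pi$ be the orthogonal projection onto the span of the first $j$ eigenvectors of $S_{C_s}$, and take $\zeta=\xi-\Pi\xi$. By (2.4), $w_{C_s}(\zeta)\le\sqrt d\,\gamma\epsilon_k|\zeta|$. Then (2.11) gives $|\zeta|\le K\gamma\epsilon_k$, with $K$ independent of $\gamma$.

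Fix $\gamma$ so that $K\gamma\le1/2$. Then $|\Pi\xi|\ge\epsilon_k/2$. Hence $j\ge1$, and (2.4) gives

$$w_{C_s}(\xi)\ge\frac{r_j(C_s)\,\epsilon_k}{2\sqrt d}.$$

Define the integer $m\ge0$ by $2^m\gamma\epsilon_k\le r_j(C_s)<2^{m+1}\gamma\epsilon_k$. We have shown that

$$\epsilon_k^2\le K\,2^{-m}\,w_{C_s}(x_s-x_t). \tag{2.12}$$

*Summation over the levels.* For every $l\in[s,t]$, quietness gives

$$2^{m-1}\gamma\epsilon_k\le r_j(C_l)<2^{m+2}\gamma\epsilon_k.$$

Consequently, two quiet pairs with the same $j$ and $m$, whose levels differ by at least $3$, occupy disjoint intervals. So the quiet pairs with given $j$, $m$ and $k\bmod3$ are nonoverlapping. By (2.12) and Proposition 2c, their total weight is at most $K2^{-m}\Theta$.

Summing over $j\le d$, $m\ge0$ and the three residues, we arrive at

$$Y(x)\le K\Theta=K\big(Y(C)+(Y(C)\,Y(x))^{1/2}\big).$$

Since the chain is finite, $Y(x)$ is finite, and (2.9) follows. ∎

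## 3. WEAK SOLUTIONS

### 3a. Existence and Error Bound

**PROPOSITION 3a.** *Assume (H), and let $a\in C(0)$. The net $(u_P)$ converges uniformly on $I$ to a function $u$. For every partition $P=(I_i)$,*

$$\sup_I|u_P-u|^2\le K_d\sum_iY(C;I_i). \tag{3.1}$$

*If the members of $P$ are $\eta$-small, the right side is at most $K_d\int_0^\eta2\epsilon\,N(C;\epsilon)\,d\epsilon$.*

As in [12], we call $u$ the *weak solution*. It is Moreau's weak solution when the retraction is finite, since the net is the same.

*Proof.* Let $P'$ refine $P$. Let $\Delta_i$ be the value of $|u_{P'}-u_P|$ on the first member of $P'$ contained in $I_i$. Then $\Delta_0=0$.

On $I_i$, the values of $u_{P'}$ form a chain of projections whose first set is $C_i$. The function $u_P$ has there a constant value $z\in C_i$. Apply (2.10) to the initial segments of this chain and use (1.6). This gives

$$|u_{P'}-u_P|^2\le\Delta_i^2+K_d\,Y(C;I_i)\quad\text{on }I_i.$$

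On entering $I_{i+1}$, both functions are projected onto the same set $C_{i+1}$. Projections are nonexpansive, so $\Delta_{i+1}^2\le\Delta_i^2+K_dY(C;I_i)$. Therefore

$$\sup_I|u_{P'}-u_P|^2\le K_d\sum_iY(C;I_i).$$

If the $I_i$ are $\eta$-small, then $\sum_iN(C;I_i;\epsilon)$ vanishes for $\epsilon\ge\eta$, and it is always at most $N(C;\epsilon)$. This proves the last assertion. Such partitions exist for every $\eta>0$, and the integral tends to $0$ with $\eta$. So the net is uniformly Cauchy, and the limit in $P'$ gives (3.1). ∎

### 3b. Regularity and Jumps

**PROPOSITION 3b.** *Assume (H). The weak solution satisfies $u(t)\in C(t)$ for all $t$. For $s<t$,*

$$Y(u;[s,t])\le K_d\,Y(C;[s,t]), \tag{3.2}$$

$$|u(t)-z|^2\le|u(s)-z|^2+K_d\,Y(C;[s,t])\qquad(z\in C(s)). \tag{3.3}$$

*It has one-sided limits $u^-$ and $u^+$. For $t>0$ and for $t<T$ respectively,*

$$u(t)=\operatorname{proj}(u^-(t),C(t)),\qquad u^+(t)=\operatorname{proj}(u(t),C^+(t)). \tag{3.4}$$

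*Proof.* Take a sequence of partitions having $\{s\}$ and $\{t\}$ as members, along which $u_P\to u$ uniformly. For these $u_P$, all the assertions hold by construction or by Proposition 2d and (1.6).

The inclusion, (3.3), the existence of one-sided limits and (3.4) pass to uniform limits. Since $N$ is defined by strict inequalities,

$$N(u;[s,t];\epsilon)\le\liminf N(u_P;[s,t];\epsilon).$$

Fatou's lemma now gives (3.2). ∎

### 3c. Variational Characterization

Hypothesis (H) does not ensure bounded variation, so the differential measures of [12, Part 3] are not available. We use an integral inequality instead, in the spirit of Krejčí and Laurençot [8].

Let $\mathcal S$ be the set of functions $z$ such that $z(t)\in C(t)$ for all $t$ and

$$v(z)=\sup\sum|z(t_i)-z(t_{i-1})|^2<\infty,$$

the supremum being over the subdivisions of $I$. Every $z\in\mathcal S$ has one-sided limits, and $z^+(t)\in C^+(t)$.

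**PROPOSITION 3c.** *Assume (H). The weak solution is the only $u\in\mathcal S$ with $u(0)=a$ such that, for all $z\in\mathcal S$ and $t\in\,]0,T]$,*

$$\liminf\ \sum_i\big(z(t_i)-u(t_i)\mid u(t_i)-u(t_{i-1})\big)\ge0. \tag{3.5}$$

*The lower limit is taken over the subdivisions of $[0,t]$, directed by inclusion.*

*Proof.* The weak solution belongs to $\mathcal S$, by (3.2) and (1.3). Fix $z$, $t$ and $\eta>0$. Choose a subdivision $F$ of $[0,t]$ whose open intervals are $\eta$-small.

Let $\tau\in F$. As the neighboring subdivision points approach $\tau$, the terms of (3.5) adjacent to $\tau$ tend to

$$(z(\tau)-u(\tau)\mid u(\tau)-u^-(\tau))\quad\text{and}\quad(z^+(\tau)-u^+(\tau)\mid u^+(\tau)-u(\tau)).$$

Both are nonnegative, by (3.4). We can therefore add points to $F$ so that, in every finer subdivision, the terms adjacent to points of $F$ have a sum at least $-\eta$.

For each remaining term put $Y_i=K_dY(C;[t_{i-1},t_i])$ and $\xi_i=u(t_i)-u(t_{i-1})$. Then

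$$\sum Y_i\le\beta:=K_d\int_0^\eta2\epsilon N(C;\epsilon)\,d\epsilon.$$

By (3.3), $|\xi_i|^2\le Y_i$ and

$$2(u(t_i)-z(t_{i-1})\mid\xi_i)=|u(t_i)-z(t_{i-1})|^2-|u(t_{i-1})-z(t_{i-1})|^2+|\xi_i|^2\le2Y_i.$$

So the remaining terms have a sum at least $-\beta-(\beta\,v(z))^{1/2}$. Letting $\eta\to0$ proves (3.5).

For uniqueness, let $u,u'\in\mathcal S$ both satisfy (3.5), and put $y=u-u'$. Use each as the test function for the other. The two sums add up to

$$-\sum_i(y(t_i)\mid y(t_i)-y(t_{i-1}))\le\tfrac12\big(|y(0)|^2-|y(t)|^2\big).$$

Hence $|y(t)|\le|y(0)|$. ∎

### 3d. Dependence on the Data

**PROPOSITION 3d.** *Let $C$ and $C'$ satisfy (H), and let $u,u'$ be their weak solutions starting from $a,a'$. Suppose that the Hausdorff distance between $C(t)$ and $C'(t)$ is at most $\mu$ for all $t$, where $\mu>0$. Put $\bar N=N(C;\cdot)+N(C';\cdot)$. Then*

$$\sup_I|u-u'|\le|a-a'|+K\Big(\mu^2+\int_0^\infty\min(\epsilon,\mu)\,\bar N(\epsilon)\,d\epsilon\Big)^{1/2}.$$

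*Proof.* Put $s_0=0$. While $s_l<T$, let $s_{l+1}$ be the largest point of $I$ such that $]s_l,s_{l+1}[$ is $\mu$-small for both multifunctions. No interval $]s_l,s_{l+2}[$ has this property, so $T$ is reached in at most $2\bar N(\mu)+1$ steps. Let $P$ consist of the singletons $\{s_l\}$ and the open intervals between them.

By (1.5), the corresponding sets $C_i$ and $C_i'$ are within Hausdorff distance $\mu$. The lemma of [12, Section 2g] then gives

$$|u_i-u_i'|^2-|u_{i-1}-u_{i-1}'|^2\le2\mu\big(|u_i-u_{i-1}|+|u'_i-u'_{i-1}|\big).$$

We have $|u_i-u_{i-1}|\le e(C_{i-1},C_i)$, and likewise for $u'$. Summing, and using (1.3) and (1.6), we get

$$\sup_I|u_P-u'_P|^2\le|a-a'|^2+4\mu^2\big(4\bar N(\mu)+2\big)+2\mu\int_\mu^\infty\bar N(\epsilon)\,d\epsilon.$$

Now $\mu^2\bar N(\mu)\le\int_0^\mu2\epsilon\bar N(\epsilon)\,d\epsilon$. To conclude, apply Proposition 3a with $\eta=\mu$ to both solutions. ∎

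## 4. THE THRESHOLD

### 4a. Moduli of Continuity

In this part $T=1$. A *modulus* is a continuous nondecreasing function $\omega$ on $[0,1]$, vanishing only at $0$, such that $\omega(s)/s$ is nonincreasing. Put

$$Q(h)=\int_0^h\frac{\omega(s)^2}{s^2}\,ds.$$

For given $h\in\,]0,1]$ write $\omega_k=\omega(2^{-k}h)$ and $a_k=(2^k/h)^{1/2}\omega_k$. The integral of $\omega(s)^2/s^2$ over $[2^{-k-1}h,2^{-k}h]$ lies between $a_k^2/2$ and $a_k^2$. Hence

$$\tfrac12\sum_{k\ge0}a_k^2\le Q(h)\le\sum_{k\ge0}a_k^2. \tag{4.1}$$

**PROPOSITION 4a.** *Let the sets $C(t)$ be nonempty, closed, convex and of dimension at most $d$. Suppose that $e(C(s),C(t))\le\omega(t-s)$ for $s\le t$, and that $Q(1)<\infty$. Then (H) holds, and*

$$|u(t)-u(s)|^2\le4K_d\,(t-s)\,Q(t-s)\qquad(s<t).$$

*If the members of $P$ have length at most $h$, then $\sup_I|u_P-u|^2\le4K_d\,Q(h)$.*

*Proof.* Let $J$ be an interval of length $h>0$. Then $N(C;J;\epsilon)=0$ for $\epsilon\ge\omega_0$. If $\epsilon\ge\omega_{k+1}$, a pair with excess greater than $\epsilon$ has length greater than $2^{-k-1}h$, so $N(C;J;\epsilon)\le2^{k+1}$. By (4.1),

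$$Y(C;J)\le\sum_{k\ge0}2^{k+1}\omega_k^2\le4h\,Q(h).$$

Now apply (3.3) and (3.1). ∎

### 4b. A Moving Segment

The next proposition shows that neither the condition $Q(1)<\infty$ nor the error bound can be improved, even for two-sided continuity.

**PROPOSITION 4b.** *Let $\dim H\ge2$ and let $\omega$ be a modulus. In each case below there is a moving segment $C$ in a fixed plane, with $a=0\in C(0)$, such that the Hausdorff distance between $C(s)$ and $C(t)$ is at most $\omega(|t-s|)$ and the stated properties hold.*

(i) *If $Q(1)=\infty$: $C$ is Lipschitz on $[0,t]$ for each $t<1$, the solution of (1.1) on $[0,1[$ has no limit at $1$, and the net $(u_P(1))$ does not converge.*

(ii) *If $Q(1)<\infty$ and $h=1/n$: $C$ is Lipschitz and*

$$\sup_I|u_P-u|\ge c\,Q(h)^{1/2},$$

*where $P$ consists of the intervals $[ih,(i+1)h[$ and $\{1\}$, and $c>0$ is an absolute constant.*

The segment will trace many small loops of translation and rotation. These are built from lacunary trigonometric sums, the classical source of divergent Stieltjes integrals (compare [17]).

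**LEMMA 4b.** *There is an absolute constant $c_1\in\,]0,1]$ with the following property. For $0<h\le1$ and $0<R<Q(h)$, there are smooth real functions $f,g$ of period $h$, vanishing at $0$, whose increments over any distance $\tau\le1$ are at most $\omega(\tau)$ in absolute value, and such that*

$$\int_0^hf\,dg\ge c_1hR.$$

*Proof.* By (4.1), choose $n$ with $\sum_{k=0}^na_k^2\ge R$. Let $\Lambda$ be the set of $k\le n$ such that $a_i\le2^{|i-k|/4}a_k$ for all $i\le n$.

Given $i\le n$, choose $k\le n$ maximizing $2^{-|k-i|/4}a_k$. The triangle inequality shows that $k\in\Lambda$, and clearly $a_i\le2^{-|k-i|/4}a_k$. Since $\sum_{l\in\mathbf Z}2^{-|l|/2}<6$, it follows that

$$\sum_{k\in\Lambda}a_k^2\ge R/6.$$

For $k<l$ in $\Lambda$, the definition of $\Lambda$ gives

$$\omega_l\le2^{-(l-k)/4}\omega_k,\qquad2^k\omega_k\le2^{-(l-k)/4}\,2^l\omega_l.$$

Consider the sum $\sum_{k\in\Lambda}\omega_k\min(1,2^k\tau/h)$. Each term is at most $\omega(\tau)$, by the two monotonicity properties of a modulus. The terms with $2^k\tau\ge h$ decrease geometrically, and the others increase geometrically. So the sum is at most an absolute constant times $\omega(\tau)$.

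For a small absolute constant $c_0$, the functions

$$f(t)=c_0\sum_{k\in\Lambda}\omega_k\sin(2\pi2^kt/h),\qquad g(t)=c_0\sum_{k\in\Lambda}\omega_k\big(1-\cos(2\pi2^kt/h)\big)$$

therefore have the required increments. By orthogonality, $\int_0^hf\,dg=\pi c_0^2h\sum_{k\in\Lambda}a_k^2$. ∎

*Proof of the Proposition.* Identify a plane of $H$ with $\mathbf R^2$. Given $L>0$ and real functions $p,\theta$ vanishing at $0$, put

$$\mathbf t=(\cos\theta,\sin\theta),\qquad\mathbf n=(-\sin\theta,\cos\theta),\qquad C(t)=\{p(t)\mathbf n(t)+q\,\mathbf t(t):|q|\le L\}.$$

The Hausdorff distance between $C(s)$ and $C(t)$ is at most

$$|p(t)-p(s)|+(L+\sup|p|)\,|\theta(t)-\theta(s)|. \tag{4.2}$$

Suppose that $p$ and $\theta$ are Lipschitz on $[0,t]$. By [12, Corollary 2c and Section 3c], the weak solution on that interval is Lipschitz and satisfies (1.1) almost everywhere. Write it as $u=p\,\mathbf n+q\,\mathbf t$, with $q(0)=0$. Since $(\dot u\mid\mathbf t)=\dot q-p\dot\theta$, the inclusion (1.1) gives, almost everywhere,

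$$\dot q\ge p\dot\theta\ \text{ where }q<L,\qquad\dot q\le p\dot\theta\ \text{ where }q>-L. \tag{4.3}$$

*Case (i).* Take $L=1$ and $\lambda=1/(2(2+\omega(1)))$. For $m\ge0$ let $J_m=[1-2^{-m},1-2^{-m-1}]$. Since $Q(2^{-m-1})=\infty$, the lemma with $h=2^{-m-1}$ provides $f_m,g_m$ vanishing at the ends of $J_m$, such that $\lambda^2\int_{J_m}f_m\,dg_m\ge1$. Put

$$p=\lambda f_m,\qquad\theta=(-1)^m\lambda g_m\quad\text{on }J_m,\qquad p(1)=\theta(1)=0.$$

The increments of $p$ and $\theta$ are at most $2\lambda\omega$, and $|p|\le\omega(1)$. So (4.2) is at most $\omega(|t-s|)$.

Suppose that $q$ has a limit at $1$. If this limit is less than $1$, then by (4.3) $q$ increases by at least $1$ on $J_m$ for every large even $m$. If it is greater than $-1$, then $q$ decreases by at least $1$ on $J_m$ for every large odd $m$. Both are impossible, so $u$ has no limit at $1$.

Suppose now that $u_P(1)\to y$. Given $\epsilon>0$, choose $P$ such that $|u_{P'}(1)-y|\le\epsilon$ for all its refinements $P'$. For $t$ close to $1$, the interval $[t,1[$ lies in one member of $P$. Take refinements which have $\{t\}$, $]t,1[$ and $\{1\}$ as members and are arbitrarily fine on $[0,t]$. For these,

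$$u_{P'}(1)=\operatorname{proj}(u_{P'}(t),C(1))\quad\text{and}\quad u_{P'}(t)\to u(t).$$

Hence $|u(t)-y|\le\epsilon+\omega(1-t)$. So $u(t)\to y$ as $t\uparrow1$, a contradiction.

*Case (ii).* Take $L=Q(h)^{1/2}$. Since $Q(h)\ge\omega(h)^2/h$, we have $L\ge\omega(h)$. Apply the lemma with $R=L^2/2$, and put $p=f/3$, $\theta=g/(3L)$. Then $|p|\le L/3$, so (4.2) is at most $\omega(|t-s|)$. Moreover,

$$\int_0^1p\,d\theta\ge c_1L/18.$$

By (4.3), either $|q|$ reaches $L$, or $q(1)\ge c_1L/18$. In both cases $\sup|u|\ge c_1L/18$. On the other hand $C(ih)=C(0)$ for all $i$, so $u_P=0$. ∎
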